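\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{Asymptotic representations for Spearman's footrule correlation coefficient under arbitrary dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia, Guan and Xu (2025) gave two representations of Spearman's footrule correlation coefficient under independence, with error $o_p(n^{-1/2})$. We remove the independence hypothesis, impose no condition on the copula in its place, and quantify the errors. Our first representation has root mean square error at most $9/n$. The second is a sum of independent terms. One explicit quantity determines its error, the bias of the coefficient and the Wasserstein distance to normality. A functional of a Gaussian process approximates the distribution at the rate $n^{-1/2}$ for smooth test functions, uniformly over all copulas. A limiting distribution always exists. It is normal, and a representation by independent terms exists, if and only if the copula $C$ gives no mass to the set of points $(t,t)$ with $C(t,t)<t$. These results extend to every dimension. Under independence, the errors of the original representations have exact order $1/n$.
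\end{abstract}

\section{Introduction}\label{section1}

Rank correlations measure association without a model for the margins. One of the oldest is Spearman's footrule \citep{spearman}, which is based on the total displacement between two rankings. If $X$ and $Y$ have continuous distribution functions and copula $C$, its population value is
$$\varphi_C=1-3\int_{[0,1]^2}|u-v|\,dC(u,v).$$
The sample coefficient is easy to compute and interpret. Its distribution theory is harder, because the ranks are dependent and the score $|u-v|$ is not differentiable on the diagonal.

A standard way to handle the dependence among ranks is to represent the statistic by a simpler function of independent variables; see Chapter 13 of \citet{vaart}. The usefulness of such a representation depends on where it holds and on the size of its error. A representation under independence calibrates a test. Confidence intervals require one under dependence, and statements about bias or rates of convergence require a bound on the remainder.

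For the footrule, normality under independence was proved by \citet{diaconis} and again by \citet{sen}. Recently, \citet{xia} obtained two representations under independence, with remainder $o_p(n^{-1/2})$, and proposed nonparametric confidence intervals as a further problem. Under dependence, \citet{genest} proved asymptotic normality for copulas with continuous partial derivatives. They also treated the multivariate coefficient of \citet{ubeda}, which was studied further by \citet{perez}. Normal limits for related classes of indices were obtained under regularity conditions by \citet{conti}, who also gave a Berry--Esseen bound, and by \citet{cifarelli} and \citet{liebscher}. These works give sufficient conditions for normality. To our knowledge, neither a necessary and sufficient condition nor error bounds valid for all copulas were available.

This paper supplies both. First, we give a representation with error at most $9/n$ for every copula and every sample size. Second, we compute the error of the linear representation to within $15/n$. Third, we approximate the distribution at the rate $n^{-1/2}$ uniformly over all copulas, find its limit, and decide exactly when the limit is normal. We then find the exact errors of the representations of \citet{xia}, and construct confidence intervals that remain valid when the limit is not normal.

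The proofs use no smoothness of $C$. The first representation comes from deleting observations one or two at a time. The second uses convexity: the error of linearization has a fixed sign, so its mean absolute value can be computed. The distributional approximation uses Lindeberg's method. There, a small-ball estimate and Gaussian integration by parts remove the loss that smoothing the absolute value would normally cause.

\section{Asymptotic representations}\label{section2}

Table \ref{table1} lists the main statistics of this section. The quantity $b_n$ is defined in (\ref{bn}).

\begin{table}[htbp]
\centering
\caption{The coefficient and its representations. The $O$-terms are uniform over all copulas.}\label{table1}
\small
\begin{tabular}{lcccc}
\toprule
& Notation & Location & Expectation & Mean absolute error\\
\midrule
Footrule coefficient & $\varphi_n$ & (\ref{phi}) & $\varphi_C-3b_n+O(1/n)$ & --\\
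First representation & $\varphi_n^{*}$ & (\ref{rep1}) & $\varphi_C-3b_n+O(1/n)$ & at most $9/n$\\
Second representation & $\varphi_n^{**}$ & (\ref{rep2}) & $\varphi_C$ & $3b_n+O(1/n)$\\
\bottomrule
\end{tabular}
\end{table}

Let $(X_i,Y_i)$, $1\le i\le n$, $n\ge2$, be i.i.d.\ with continuous margins $F,G$ and an arbitrary copula $C$. Put $Z_i=(U_i,V_i)=(F(X_i),G(Y_i))$. Let $Z=(U,V)$ be a generic copy, $P$ its law, and $\PP_n$ the empirical measure of the $Z_i$. We write $Pf=\int f\,dP$ and $\theta=\E|U-V|\in[0,1/2]$. Let $F_n,G_n$ be the empirical distribution functions of the $U_i$ and of the $V_i$. Almost surely the ranks are $R_i=nF_n(U_i)$ and $S_i=nG_n(V_i)$. The coefficient and its normalized error are
\begin{equation}\label{phi}
\varphi_n=1-\frac{3}{n^2-1}\sum_{i=1}^n|R_i-S_i|,\qquad T_n=\sqrt n(\varphi_n-\varphi_C).
\end{equation}
The sample enters $\varphi_n$ twice, through $F_n,G_n$ and through the points at which they are evaluated. The first representation separates these two roles. All proofs are in Appendix \ref{appendixA}.

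\begin{theorem}[\textbf{The first asymptotic representation}]\label{thm1}
Let
\begin{equation}\label{rep1}
\varphi_n^{*}=\varphi_C-3\left(\frac1n\sum_{i=1}^n|U_i-V_i|+\int|F_n(u)-G_n(v)|\,dC(u,v)-2\theta\right).
\end{equation}
For every copula $C$ and every $n\ge2$,
$$\{\E(\varphi_n-\varphi_n^{*})^2\}^{1/2}\le\frac9n.$$
\end{theorem}

To obtain independent summands, we linearize the integral in (\ref{rep1}). With $\sgn 0=0$, define
$$\psi(u,v)=|u-v|+\E\big[\sgn(U-V)\{\I(U\ge u)-\I(V\ge v)\}\big],\qquad \nu_C^2=9\Var\psi(Z).$$
Let $\sigma^2(u,v)=u+v-2C(u,v)-(u-v)^2$, the variance of $\I(U\le u)-\I(V\le v)$. For a standard normal $N$ independent of $Z$, put
\begin{equation}\label{bn}
b_n=\E\big(n^{-1/2}\sigma(U,V)|N|-|U-V|\big)_+ .
\end{equation}
We denote by $\mathcal W$ the Wasserstein distance of order one.

\begin{theorem}[\textbf{The second asymptotic representation}]\label{thm2}
The statistic
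\begin{equation}\label{rep2}
\varphi_n^{**}=\varphi_C-\frac3n\sum_{i=1}^n\{\psi(U_i,V_i)-2\theta\}
\end{equation}
has expectation $\varphi_C$ and variance $\nu_C^2/n$. For every copula $C$ and every $n\ge2$,
$$\Big|\E|\varphi_n-\varphi_n^{**}|-3b_n\Big|\le\frac{15}n,\qquad
\big|\E\varphi_n-\varphi_C+3b_n\big|\le\frac{15}n,$$
$$\Big|\mathcal W\big(T_n,N(0,\nu_C^2)\big)-3\sqrt n\,b_n\Big|\le\frac{21}{\sqrt n}.$$
\end{theorem}

These estimates are two-sided. In particular, the normal approximation has Wasserstein error $O(n^{-1/2})$ if and only if $b_n=O(1/n)$.

Keeping the nonlinear term gives an approximation at the rate $n^{-1/2}$ for all copulas. Let $\G$ be the $P$-Brownian bridge, that is, the centred Gaussian process with $\E(\G f\,\G g)=P(fg)-Pf\,Pg$. Let $B_1(u)=\G\I(U\le u)$ and $B_2(v)=\G\I(V\le v)$, taken with continuous paths. Put $D_n(u,v)=\sqrt n(u-v)+B_1(u)-B_2(v)$ and
$$L_n=-3\G\psi-3\int\big\{|D_n(u,v)|-\sgn(u-v)D_n(u,v)\big\}\,dC(u,v).$$

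\begin{theorem}[\textbf{The uniform distributional representation}]\label{thm3}
There is an absolute constant $K$ such that
$$|\E h(T_n)-\E h(L_n)|\le \frac{K}{\sqrt n}$$
for every copula $C$, every $n\ge2$ and every $h\in C^3(\R)$ with $|h'|,|h''|,|h'''|\le1$.
\end{theorem}

The limit of $L_n$ is governed by the mass that $C$ puts on the diagonal. Define
$$\gamma_C=\E\big[\sqrt{U-C(U,U)}\;\I(U=V)\big].$$

\begin{theorem}[\textbf{The limiting distribution}]\label{thm4}
For every copula $C$, the sequence $T_n$ converges weakly to
$$L=-3\G\psi-3\int_{\{u=v\}}|B_1(u)-B_2(u)|\,dC(u,v),$$
and $\E T_n\to\E L=-6\gamma_C/\sqrt\pi$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\gamma_C=0$.
\item $\varphi_n=\varphi_n^{**}+o_p(n^{-1/2})$.
\item $\varphi_n=\sum_{i=1}^nh_{ni}(Z_i)+o_p(n^{-1/2})$ for some measurable functions $h_{ni}$.
\item $L$ is normal, with any mean and with variance zero allowed.
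\end{enumerate}
When they hold, $L\sim N(0,\nu_C^2)$.
\end{theorem}

Now let $C$ be a copula in dimension $d\ge2$, with bivariate margins $C_{ab}$, and let $Z_i\sim P$ be a sample from it. Put $J(y)=\max_ay_a-\min_ay_a$, $c=(d+1)/(d-1)$ and $\theta=PJ$. With $R_{ia}$ the coordinatewise ranks, the coefficients of \citet{ubeda} are
$$\varphi_C=1-c\theta,\qquad\varphi_n=1-\frac c{n^2-1}\sum_{i=1}^nJ(R_{i1},\dots,R_{id}).$$
Let $\kappa_z(z')=(\I(z'_a\le z_a))_{a\le d}$, $H_n(z)=\PP_n\kappa_z$ and $B(z)=\G\kappa_z$. Let $A^+(z)$ and $A^-(z)$ be the index sets of the largest and of the smallest coordinates of $z$. Let $s(z)$ be the uniform probability vector on $A^+(z)$ minus that on $A^-(z)$. For $x\in L^2(P;\R^d)$, put
\begin{align*}
q_n(x)&=\int\big\{J(\sqrt nz+x(z))-J(\sqrt nz)-s(z)^\top x(z)\big\}\,dP(z),\\
q(x)&=\int\Big\{\max_{a\in A^+(z)}x_a(z)-\min_{a\in A^-(z)}x_a(z)-s(z)^\top x(z)\Big\}\,dP(z).
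\end{align*}
The following definitions reduce to the previous ones when $d=2$:
\begin{equation}\label{dict}
\begin{aligned}
\psi&=J+\textstyle\int s(z)^\top\kappa_z\,dP(z),& \nu_C^2&=c^2\Var\psi(Z),\\
\varphi_n^{*}&=\varphi_C-c\{\PP_nJ+PJ(H_n)-2\theta\},&\varphi_n^{**}&=\varphi_C-c(\PP_n\psi-2\theta),\\
L_n&=-c\{\G\psi+q_n(B)\},& L&=-c\{\G\psi+q(B)\},\\
b_n&=n^{-1/2}\E q_n(B).
\end{aligned}
\end{equation}
For $b_n$, this follows from the symmetry of $B$ and the identity $|x+y|+|x-y|=2\max(|x|,|y|)$.

\begin{theorem}[\textbf{The multivariate coefficient}]\label{thm5}
With the definitions (\ref{dict}), Theorems \ref{thm1}--\ref{thm4} hold for every $d$-dimensional copula after the following changes. The constants $9,15,21,K$ become constants depending only on $d$, the factor $3$ multiplying $b_n$ becomes $c$, and $\E L=-c\,\E q(B)$. Condition (i) becomes: for $P$-almost every $z$, $C_{ab}(z_a,z_a)=z_a$ whenever $a\ne b$ both lie in $A^+(z)$ or both lie in $A^-(z)$.
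\end{theorem}

\begin{remark}
Several ingredients have antecedents. The decomposition behind (\ref{rep1}) is standard, and its remainder is $o_p(n^{-1/2})$ by Theorem 3.1 of \citet{wellner}. The new part of Theorem \ref{thm1} is the uniform bound of order $1/n$, whose proof adapts second-moment arguments from algorithmic stability \citep{bousquet,feldman}. Non-Gaussian limits are familiar for directionally differentiable functionals \citep{fang}. \citet[Example 4.2]{bucher} found one for the empirical copula of a particular mixture at points of the diagonal. Their general $L^p$ limit theorem does not control integrals along the diagonal, which is a Lebesgue null set. Finally, smoothing a maximum within Lindeberg's method goes back to \citet{chatterjee}, and the Gaussian summands were used for further smoothing by \citet{lopes}. Here the bound must be independent of the covariance, which may be singular or nearly so.
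\end{remark}

\section{Examples and applications}\label{section3}

In this section $d=2$. We examine the errors under independence (Section \ref{section31}) and under dependence (Section \ref{section32}), and then turn to confidence intervals (Section \ref{section33}).

\subsection{Exact errors under independence}\label{section31}

The representations of \citet{xia} are
\begin{align*}
\varphi_n'&=\frac{3n^2}{n^2-1}\Big(\frac1{n^2}\sum_{i,j}|U_i-V_j|-\frac1n\sum_i|U_i-V_i|\Big),\\
\varphi_n''&=\frac3{n+1}\sum_i\Big(\frac23-|U_i-V_i|-U_i(1-U_i)-V_i(1-V_i)\Big).
\end{align*}
Under independence, $\psi(u,v)=|u-v|+u(1-u)+v(1-v)$, so $\varphi_n''=n\varphi_n^{**}/(n+1)$. As recorded in that paper, $\varphi_n,\varphi_n',\varphi_n''$ are then centred, with respective variances
\begin{equation}\label{vars}
\frac{2n^2+7}{5(n+1)(n-1)^2},\qquad\frac{2n^2}{5(n+1)^2(n-1)},\qquad\frac{2n}{5(n+1)^2}.
\end{equation}

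\begin{proposition}\label{prop1}
Under independence,
$$n^2\E(\varphi_n-\varphi_n')^2\to\frac85,\qquad n^2\E(\varphi_n-\varphi_n'')^2\to2,$$
and $n(\varphi_n-\varphi_n')$ converges weakly to a nondegenerate scale mixture of centred normal laws. Moreover, for all $n\ge2$ and all $h_1,\dots,h_n\in L^2(P)$,
$$\E\Big(\varphi_n-\sum_{i=1}^nh_i(Z_i)\Big)^2\ge\frac2{5n^2}.$$
\end{proposition}

Thus no sum of functions of single observations has a root mean square error of smaller order than $1/n$.

\subsection{Slow convergence and non-normal limits}\label{section32}

Suppose that $\Pr(|U-V|\le x)\le Ax^\lambda$ for all $x>0$, where $0<\lambda\le1$. Since $\sigma\le1$,
$$b_n\le\E\int_0^{|N|/\sqrt n}Ax^\lambda\,dx\le An^{-(1+\lambda)/2}.$$
For $\lambda=1$, which covers all bounded copula densities, the second representation has error $O(1/n)$ and the normal approximation has Wasserstein error $O(n^{-1/2})$.

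Every slower polynomial rate occurs for an absolutely continuous copula. Let $V=U+\Delta$ modulo $1$, where $\Delta$ is independent of $U$ and $\Pr(\Delta\le x)=x^\lambda$ on $[0,1]$. The condition above holds with $A=2$. By continuity, $\sigma\ge c_0>0$ near $(1/2,1/2)$. Restricting (\ref{bn}) to the event that $U$ is near $1/2$, $|N|\ge1$ and $\Delta\le c_0/(2\sqrt n)$ shows that $b_n$ has exact order $n^{-(1+\lambda)/2}$. For $\lambda<1$, the Wasserstein error therefore has exact order $n^{-\lambda/2}$.

The case $\lambda=1$ of this example is independence. There $\E T_n=0$, whereas $\E L_n=-3\sqrt n\,b_n$ has exact order $n^{-1/2}$. Hence the rate in Theorem \ref{thm3} is attained.

Normality fails in familiar families. For $C(u,v)=p\min(u,v)+(1-p)uv$ with $0<p<1$, we have $\varphi_C=p$ and $\gamma_C=\pi p\sqrt{1-p}/8$. The limit is not normal, and
$$\sqrt n(\E\varphi_n-p)\to-\tfrac34\sqrt\pi\,p\sqrt{1-p}.$$
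The limit is also non-normal for the Cuadras--Aug\'e copulas $\min(u,v)^p(uv)^{1-p}$, $0<p<1$, which charge the diagonal and have $C(t,t)=t^{2-p}$. Diagonal mass alone is not the criterion, however. If $P$ puts half its mass uniformly on the diagonal of $[0,1/2]^2$ and half uniformly on $[1/2,1]^2$, then $\gamma_C=0$.

\subsection{Confidence intervals}\label{section33}

When $\gamma_C>0$, the bias of $\varphi_n$ has order $n^{-1/2}$ and the usual normal intervals lose their justification. We remove the bias with the sequential one-step construction of \citet{luedtke}. Let $m_k(u,v)=F_k(u)-G_k(v)$ be computed from the first $k$ observations, and put
$$\psi_k(u,v)=|m_k(u,v)|+\frac1k\sum_{i\le k}\sgn\{m_k(Z_i)\}\{\I(U_i\ge u)-\I(V_i\ge v)\}.$$
Let $w_k=\{\PP_k\psi_k^2-(\PP_k\psi_k)^2+1/k\}^{-1/2}$, $W_n=\sum_{k=1}^{n-1}w_k$ and
$$\check\varphi_n=1-\frac3{W_n}\sum_{k=1}^{n-1}w_k\big\{\psi_k(Z_{k+1})-\PP_k|m_k|\big\}.$$
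Both $W_n$ and $\check\varphi_n$ depend only on the ranks.

Call a Borel function $t:[0,1]^2\to[-1,1]$ \emph{admissible} if $t(u,v)=\sgn(u-v)$ for $u\ne v$. Define $\psi^t$ as $\psi$, with $t(U,V)$ in place of $\sgn(U-V)$.

\begin{proposition}\label{prop2}
If $\Var\psi^t(Z)>0$ for every admissible $t$, then $W_n(\check\varphi_n-\varphi_C)/(3\sqrt n)$ converges weakly to $N(0,1)$.
\end{proposition}

The function $\psi^t$ is continuous and equals $|u-v|$ plus a function of $u$ plus a function of $v$. It therefore cannot be constant on a square $[a,b]^2$ with $a<b$. So the hypothesis holds for every copula whose support contains such a square, including all those constructed in Section \ref{section32}. The interval $\check\varphi_n\pm3z_{1-\alpha/2}\sqrt n/W_n$, with $z_{1-\alpha/2}$ the normal quantile, then has limiting coverage $1-\alpha$.

\section{Conclusions}

Spearman's footrule has a representation with error of order $1/n$ under every copula. Its only departure from linearity beyond that order is a convex term created near the diagonal. This term determines the bias, the Wasserstein error of the normal approximation and the form of the limit. Theorem \ref{thm3} is proved for smooth test functions only, and we do not claim its rate in the Kolmogorov distance. The coverage statement in Section \ref{section33} is for each fixed copula.

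\appendix
\section{Appendix}\label{appendixA}

We prove Theorems \ref{thm1}--\ref{thm4} in dimension $d$, in the notation (\ref{dict}), keeping track of the constants for $d=2$. This also proves Theorem \ref{thm5}. The letter $K$ denotes constants depending only on $d$, and $y_{ab}=y_a-y_b$ for $y\in\R^d$.

The function $J$ is a seminorm that vanishes on constant vectors, and $J(\kappa_z)\le1$. Also $|s(z)^\top y|\le J(y)$, $s(z)^\top z=J(z)$ and $P\kappa_z=z$. It follows that $-1\le\psi\le2$, $P\psi=2\theta$ and $q_n\ge0=q_n(0)$. The functionals $q_n$ are $4$-Lipschitz on $L^2(P;\R^d)$, and $q_n\to q$ pointwise by dominated convergence. With $\G_n=\sqrt n(\PP_n-P)$ and $\beta_n(z)=\sqrt n\{H_n(z)-z\}$, the definitions give
\begin{equation}\label{identity}
\varphi_n^{**}-\varphi_n^{*}=cn^{-1/2}q_n(\beta_n),\qquad
\sqrt n(\varphi_n^{*}-\varphi_C)=-c\{\G_n\psi+q_n(\beta_n)\}.
\end{equation}

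\begin{lemma}[Berry--Esseen theorem; \citealp{goldstein}]\label{lemA1}
Let $\zeta_1,\dots,\zeta_m$ be i.i.d.\ and centred, with $|\zeta_i|\le M$ and variance $\sigma^2>0$. The Kolmogorov distance between $m^{-1/2}\sum_i\zeta_i$ and $N(0,\sigma^2)$ is at most $M/(\sigma\sqrt m)$, and the Wasserstein distance is at most $M/\sqrt m$.
\end{lemma}

These are the usual third-moment bounds with constant $1$, combined with $\E|\zeta_1|^3\le M\sigma^2$. The second is trivially true for $\sigma=0$.

\begin{lemma}\label{lemA2}
If $h\in C^3(\R)$ and $|h'|,|h''|,|h'''|\le1$, then
$$\big|\E h\big(\G_n\psi+q_n(\beta_n)\big)-\E h\big(\G\psi+q_n(B)\big)\big|\le Kn^{-1/2}.$$
\end{lemma}

\begin{proof}
\emph{Step 1: smoothing.} Put $\eps=n^{-1/2}$ and
$$j(y)=\eps\log\sum_ae^{y_a/\eps}+\eps\log\sum_ae^{-y_a/\eps}.$$
Then $0\le j-J\le2\eps\log d$ and $|\nabla j|\le2$. For fixed $n$, the higher derivatives of $j$ are bounded. With $p_a(y)=e^{y_a/\eps}/\sum_be^{y_b/\eps}$, differentiation gives
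$$x^\top\nabla^2j(y)x=\sum_{a<b}w_{ab}(y)x_{ab}^2,\qquad
w_{ab}(y)=\frac{p_a(y)p_b(y)+p_a(-y)p_b(-y)}{\eps}.$$
Here $0\le w_{ab}(y)\le\omega(y_{ab})$, where $\omega(r)=2\eps^{-1}e^{-|r|/\eps}$ has integral $4$ and total variation $4/\eps$.

Consider pairs $x=(x_0,x(\cdot))$ of a real number and a bounded Borel map $[0,1]^d\to\R^d$, with $\|x\|^2=x_0^2+\int|x(z)|^2dP(z)$. The functional
$$g(x)=x_0+\int\{j(\sqrt nz+x(z))-J(\sqrt nz)-s(z)^\top x(z)\}\,dP(z)$$
is $K$-Lipschitz and lies within $K\eps$ of $x_0+q_n(x(\cdot))$. Let $\xi_i=(\psi(Z_i)-2\theta,\ z\mapsto\kappa_z(Z_i)-z)$. Let the $\eta_i$ be independent copies of $(\G\psi,B)$, independent of the sample. It suffices to compare the expectations of $h\circ g$ at $\eps\sum_i\xi_i$ and at $\eps\sum_i\eta_i$.

Let $\Sigma_z$ be the covariance matrix of $\kappa_z(Z)$ and $\Sigma_z^+$ its Moore--Penrose inverse. Put $|y|_z^2=y^\top\Sigma_z^+y$ and $\sigma_{ab}^2(z)=\Var\kappa_z(Z)_{ab}\le1$. Let $x$ be $\xi_i$ or $\eta_i$. By Fubini's theorem, almost surely $x(z)$ lies in the range of $\Sigma_z$ for $P$-almost every $z$. Furthermore,
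\begin{equation}\label{moments}
\E\|x\|^4\le K,\qquad\E|x(z)|_z^2\le d,\qquad\E x_{ab}(z)^4\le4\sigma_{ab}^2(z).
\end{equation}
For the last bound, $|x_{ab}(z)|\le2$ when $x=\xi_i$, and the Gaussian fourth moment is $3\sigma_{ab}^4(z)$.

\emph{Step 2: replacement.} Fix $k$ and put
$$\Gamma=\eps\sum_{i<k}\eta_i,\qquad\Xi=\Gamma+\eps\sum_{i>k}\xi_i,\qquad\Phi_x(t)=\E h(g(\Xi+tx)).$$
The difference to be bounded is the sum over $k$ of $\E\Phi_{\xi_k}(\eps)-\E\Phi_{\eta_k}(\eps)$. The term $k=1$ is at most $K\eps$ in absolute value, by the Lipschitz property.

Let $k\ge2$ and $\tau=\sqrt{(k-1)/n}$, so that $\Gamma$ has the law of $\tau\eta_1$. The derivatives $\Phi_x'(0)$ and $\Phi_x''(0)$ are linear and quadratic in $x$. Since $\xi_k$ and $\eta_k$ have the same mean and covariance, the Taylor terms of order at most two cancel in expectation.

For fixed $x$ and $t$, put $Y_z=\sqrt nz+\Xi(z)+tx(z)$ and $g_1=\partial_tg(\Xi+tx)$, so that $|g_1|\le K\|x\|$. With the derivatives of $h$ evaluated at $g(\Xi+tx)$,
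\begin{equation}\label{third}
\Phi_x'''(t)=\E[h'''g_1^3]+\sum_{a<b}\int x_{ab}(z)^2\,
\E\big[3h''g_1w_{ab}(Y_z)+h'\,x(z)^\top\nabla w_{ab}(Y_z)\big]\,dP(z).
\end{equation}
Fix $z,a,b$ such that $x(z)$ is in the range of $\Sigma_z$ and $x_{ab}(z)\ne0$. Then $\sigma:=\sigma_{ab}(z)>0$, and
$$N=\frac{x(z)^\top\Sigma_z^+\Gamma(z)}{\tau|x(z)|_z}$$
is well defined and standard normal.

\emph{Step 3: a small-ball estimate.} We claim that
\begin{equation}\label{small}
\E[(1+|N|)w_{ab}(Y_z)]\le K/\sigma.
\end{equation}
At least one of $n-k$ and $k-1$ is at least $n/4$.

If $n-k\ge n/4$, condition on $\Gamma$. By Lemma \ref{lemA1}, the conditional law of $(Y_z)_{ab}$ is within Kolmogorov distance $4\eps/\sigma$ of a normal law with standard deviation at least $\sigma/2$. The conditional mean of $\omega((Y_z)_{ab})$ is therefore at most $(K/\sigma)\int\omega+(4\eps/\sigma)(4/\eps)\le K/\sigma$. This gives (\ref{small}).

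If $k-1\ge n/4$, then $\tau\ge1/2$. Condition on the $\xi_i$ and write $\Gamma_{ab}(z)=\tau\sigma N'$. The standard normal variables $N,N'$ are jointly Gaussian, so $\E(|N|\mid N')\le1+|N'|$. Since $(2+|r|)e^{-r^2/2}$ is bounded, integration over $N'$ bounds the left side of (\ref{small}) by $K(\tau\sigma)^{-1}\int\omega\le K/\sigma$.

\emph{Step 4: integration by parts.} Let $e=\E[N\Gamma]$. By Cauchy--Schwarz, its coordinates are uniformly bounded, so $\|e\|\le K$. At the fixed point $z$ we have $e(z)=\tau x(z)/|x(z)|_z$. The Gaussian element $\Gamma-Ne$ is independent of $N$. Condition on it and on the $\xi_i$, and apply $\E Nf(N)=\E f'(N)$. This yields
$$\E[Nh'w_{ab}(Y_z)]=\E[h''g_e\,w_{ab}(Y_z)]+\frac{\tau}{|x(z)|_z}\E[h'\,x(z)^\top\nabla w_{ab}(Y_z)],$$
where $g_e$ is the derivative of $g$ at $\Xi+tx$ in the direction $e$, and $|g_e|\le K$. By (\ref{small}),
\begin{equation}\label{ibp}
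\big|\E[h'\,x(z)^\top\nabla w_{ab}(Y_z)]\big|\le\frac{K|x(z)|_z}{\tau\sigma}.
\end{equation}

\emph{Step 5: summation.} Insert (\ref{small}) and (\ref{ibp}) in (\ref{third}). With the convention $0/0=0$, almost every value $x$ of $\xi_k$ or $\eta_k$ satisfies
$$\sup_t|\Phi_x'''(t)|\le K\|x\|^3+K\sum_{a<b}\int\Big(\|x\|+\frac{|x(z)|_z}\tau\Big)\frac{x_{ab}(z)^2}{\sigma_{ab}(z)}\,dP(z).$$
By Cauchy--Schwarz and (\ref{moments}), the right side has expectation at most $K/\tau$. The total error is thus at most
$$K\eps+K\eps^3\sum_{k=2}^n\sqrt{\frac n{k-1}}\le K\eps.$$
This proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
For $I\subset\{1,\dots,n\}$, let
$$f^I(z)=J\Big(\frac1n\sum_{k\notin I}\kappa_z(Z_k)\Big)-J(z),\qquad r_n=(\PP_n-P)f^\emptyset.$$
Then $\varphi_n-\varphi_n^{*}=-cr_n-c\,\PP_nJ(H_n)/(n^2-1)$. Since $c\le3$ and $\PP_nJ(H_n)\le(n-1)/n$, the last term is at most $1/n$ in absolute value.

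Adding an index to $I$ changes $f^I$ by at most $1/n$, uniformly in $z$. Also $f^\emptyset(Z_i)=f^{\{i\}}(Z_i)$, because $\kappa_z(z)$ is a constant vector. Hence, with $g_i=f^{\{i\}}(Z_i)-Pf^{\{i\}}$,
$$\Big|r_n-\frac1n\sum_ig_i\Big|\le\frac1n.$$

For fixed $z,a,b$, the variables $\zeta_k=\kappa_z(Z_k)_{ab}$ are bounded by $1$ and have mean $z_{ab}$. Therefore
$$\E\Big(\frac1n\sum_{k\ne i}\zeta_k-z_{ab}\Big)^2=\frac{(n-1)\Var\zeta_1+z_{ab}^2}{n^2}\le\frac1n.$$
Since $J$ is a seminorm and $J(y)^2\le\sum_{a<b}y_{ab}^2$, we get $\E g_i^2\le\E P(f^{\{i\}})^2\le\binom d2/n$.

For $i\ne k$, let $g_{ik}=f^{\{i,k\}}(Z_i)-Pf^{\{i,k\}}$. Given all observations other than $Z_i$, both $g_i$ and $g_{ik}$ have mean zero, while $g_{ki}$ is constant. Thus $\E g_ig_{ki}=\E g_{ik}g_{ki}=0$, and likewise $\E g_{ik}g_k=0$. It follows that
$$\E g_ig_k=\E(g_i-g_{ik})(g_k-g_{ki})\le n^{-2},$$
because each factor is a conditionally centred version of a variable bounded by $1/n$. Hence $\E(\sum_ig_i)^2\le\binom d2+1$, and
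\begin{equation}\label{rn}
(\E r_n^2)^{1/2}\le\frac1n\Big\{1+\sqrt{\textstyle\binom d2+1}\Big\}.
\end{equation}
For $d=2$, the resulting constant is $3(1+\sqrt2)+1<9$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
The expectation and variance follow from $P\psi=2\theta$. Let $Q_n=n^{-1/2}q_n(\beta_n)\ge0$. Lemma \ref{lemA2} with $h(y)=y$ gives $|\E Q_n-b_n|\le K/n$.

For $d=2$ we may take $K=2$ here. Indeed, the linear term in $q_n$ has mean zero at both $\beta_n$ and $B$. The map $r\mapsto|\sqrt n\,z_{12}+r|$ is $1$-Lipschitz, and Lemma \ref{lemA1} gives $\mathcal W(\beta_n(z)_{12},B(z)_{12})\le2/\sqrt n$ for every $z$.

By (\ref{identity}),
$$\varphi_n-\varphi_n^{**}=-cQ_n+(\varphi_n-\varphi_n^{*}).$$
As $Q_n\ge0$, both $\E|\varphi_n-\varphi_n^{**}|$ and $\varphi_C-\E\varphi_n$ lie within $\E|\varphi_n-\varphi_n^{*}|$ of $c\,\E Q_n$. Theorem \ref{thm1} now gives the first two estimates, with constant $9+3\cdot2=15$ for $d=2$.

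The Wasserstein distance is at least $|\E T_n|$. It is at most
$$\sqrt n\,\E|\varphi_n-\varphi_n^{**}|+\mathcal W\big(-c\,\G_n\psi,N(0,\nu_C^2)\big).$$
By Lemma \ref{lemA1}, the last term is at most $K/\sqrt n$. For $d=2$ it is at most $6/\sqrt n$, since $|\psi-2\theta|\le2$. This proves the third estimate.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
By Theorem \ref{thm1}, replacing $T_n$ by $\sqrt n(\varphi_n^{*}-\varphi_C)$ changes $\E h(T_n)$ by at most $K/\sqrt n$. Now use (\ref{identity}) and apply Lemma \ref{lemA2} to $y\mapsto h(-cy)/27$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm4}}]
Since $0\le q_n(B)\le4\|B\|_{L^2(P)}$, we have $L_n\to L$ almost surely and in $L^1$. Theorem \ref{thm3} then gives the weak convergence of $T_n$ and the convergence of its mean.

The integrand of $q(x)$ is nonnegative. It vanishes exactly when the coordinates of $x(z)$ are constant on $A^+(z)$ and constant on $A^-(z)$. If $z_a=z_b=t$, then $B(z)_{ab}$ is centred normal with variance $2\{t-C_{ab}(t,t)\}$. Hence (i), in either form, is equivalent to $q(B)=0$ almost surely. For $d=2$, the same variance formula gives $\E q(B)=2\gamma_C/\sqrt\pi$.

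If (i) holds, then $L=-c\,\G\psi\sim N(0,\nu_C^2)$, which gives (iv). Also $\sqrt n\,b_n\to\E q(B)=0$, so Theorem \ref{thm2} gives (ii). Clearly (ii) implies (iii).

\emph{(iii) implies (i).} By (iii), Theorem \ref{thm1} and (\ref{identity}), $q_n(\beta_n)$ is a sum of functions of single observations plus $o_p(1)$. Let $n$ be even and take four independent blocks of $n/2$ observations. Evaluate $q_n(\beta_n)$ on the samples formed by the blocks $(1,2)$, $(3,2)$, $(1,4)$, $(3,4)$, and add the results with signs $+,-,-,+$. The functions of single observations cancel, so this sum is $o_p(1)$.

Apply the central limit theorem in the separable Hilbert space $L^2(P;\R^d)$ to each block. The $q_n$ are uniformly Lipschitz and converge pointwise to the positively homogeneous functional $q$. The extended continuous mapping theorem therefore shows that independent copies $B^1,\dots,B^4$ of $B$ satisfy
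$$q(B^1+B^2)-q(B^3+B^2)-q(B^1+B^4)+q(B^3+B^4)=0\quad\text{almost surely}.$$
By continuity, this identity holds throughout $\mathcal S^4$, where $\mathcal S$ is the support of the law of $B$. As $B$ is centred Gaussian, $\mathcal S$ is a linear subspace. Evaluating at $(x,-x,0,0)$ gives $q(x)+q(-x)=0$ for $x\in\mathcal S$. Since $q\ge0$, we conclude that $q(B)=0$ almost surely.

\emph{(iv) implies (i).} Suppose (i) fails. Then there are $a\ne b$, a choice of sign and a Borel set $A$ with $P(A)>0$ on which $a,b\in A^\pm(z)$ and $\Var B(z)_{ab}>0$. The restriction of $B_{ab}$ to $A$ has a nonzero covariance operator in $L^2(P)$. Bounded functions are dense in that space. So there is a function $t$, vanishing off $A$, with $|t|\le1/d$ and such that
$$\zeta=\int t(z)B(z)_{ab}\,dP(z)$$
has positive variance.

Moving mass at most $1/d$ between $a$ and $b$ turns the uniform vector on $A^\pm(z)$ into another probability vector on that set. Hence $q(B)\ge|\zeta|$. So $-L/c$ dominates each of the normal variables $\G\psi$, $\G\psi+\zeta$ and $\G\psi-\zeta$. If one normal variable dominates another, a comparison of both tails shows that their variances are equal. Under (iv), these three variables would thus have the same variance. This contradicts
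$$\Var(\G\psi+\zeta)+\Var(\G\psi-\zeta)=2\Var\G\psi+2\Var\zeta,$$
and the proof is complete.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop1}}]
Let $\mathcal O$ be the $\sigma$-field generated by the order statistics $U_{(i)}$ and $V_{(j)}$. The permutation defined by $\pi(R_i)=S_i$ is uniform and independent of $\mathcal O$. Let $\hat e_{ij}$ be the matrix obtained from $|U_{(i)}-V_{(j)}|-|i-j|/n$ by centring its rows and columns. Since $\sum_{i,j}|i-j|=n(n^2-1)/3$,
$$\varphi_n-\varphi_n'=\frac{3n}{n^2-1}\sum_i\hat e_{i\pi(i)}.$$
By \citet{hoeffding}, given $\mathcal O$, the last sum has mean zero and variance $\sum_{i,j}\hat e_{ij}^2/(n-1)$. It is asymptotically normal whenever $n\max_{i,j}\hat e_{ij}^2/\sum_{i,j}\hat e_{ij}^2\to0$.

On $L^2([0,1]^2)$, let $\Pi f=f-\int f\,du-\int f\,dv+\iint f$. With $i=\lceil nu\rceil$ and $j=\lceil nv\rceil$, put
$$f_n(u,v)=\sqrt n\{|U_{(i)}-V_{(j)}|-|i-j|/n\}.$$
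Then $\sum_{i,j}\hat e_{ij}^2=n\|\Pi f_n\|^2$. The moments of $\sup|f_n|$ are bounded in $n$ by the Dvoretzky--Kiefer--Wolfowitz inequality.

On a Skorokhod construction, the two uniform quantile processes converge uniformly to independent Brownian bridges $\alpha_1,\alpha_2$. Off the diagonal, $f_n$ then converges boundedly to
$$f(u,v)=\sgn(u-v)\{\alpha_1(u)-\alpha_2(v)\}.$$
Also $\max\hat e_{ij}^2=O(1/n)$, so Hoeffding's condition holds where $\|\Pi f\|>0$. Elsewhere the conditional variance tends to zero. Hence $n(\varphi_n-\varphi_n')$ converges weakly to $3\|\Pi f\|N$, with $N$ standard normal and independent of $f$. By uniform integrability, its second moment converges to $9\E\|\Pi f\|^2$.

Let $f^0=\sgn(u-v)\alpha_1(u)$. The bridge $\alpha_1$ has the covariance of $u\mapsto\I(U\le u)$. Consequently,
\begin{align*}
\E\|f^0\|^2&=\tfrac16,&\E\big\|\textstyle\int f^0dv\big\|^2&=\textstyle\int_0^1(2u-1)^2u(1-u)\,du=\tfrac1{30},\\
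\E\big(\textstyle\iint f^0\big)^2&=\Var\{U(1-U)\}=\tfrac1{180},&\E\big\|\textstyle\int f^0du\big\|^2&=\textstyle\int_0^1\Var|U-v|\,dv=\tfrac1{20}.
\end{align*}
By symmetry and independence of the bridges,
$$9\E\|\Pi f\|^2=18\Big(\frac16-\frac1{30}-\frac1{20}+\frac1{180}\Big)=\frac85.$$

Next, $\varphi_n''-(1-1/n)\varphi_n'$ is $\mathcal O$-measurable, while $\varphi_n$ and $\varphi_n'$ are centred given $\mathcal O$. Together with (\ref{vars}), this gives
$$\E(\varphi_n'-\varphi_n'')^2=\frac{2n}{5(n+1)^2(n-1)},$$
$$\E(\varphi_n-\varphi_n')(\varphi_n'-\varphi_n'')=\frac1n\E(\varphi_n-\varphi_n')\varphi_n'=O(n^{-5/2}).$$
Thus $n^2\E(\varphi_n-\varphi_n'')^2\to8/5+2/5=2$.

For the lower bound, averaging over permutations of the sample allows us to assume that $h_i=h$ for all $i$. Let $\Lambda=\sum_i\Pi h(Z_i)$ and $x=\|\Pi h\|$. The variable $\sum_ih(Z_i)-\Lambda$ is $\mathcal O$-measurable and orthogonal to both $\varphi_n$ and $\Lambda$, so dropping it does not increase the error. We have $\E\Lambda^2=nx^2$, and $\E(\Lambda\mid\mathcal O)=n^{-1}\sum_{i,j}\Pi h(U_i,V_j)$ has second moment $x^2$. Since $\varphi_n$ is centred given $\mathcal O$, Cauchy--Schwarz and (\ref{vars}) yield
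$$\E(\varphi_n-\Lambda)^2\ge\Var\varphi_n-2x\sqrt{(n-1)\Var\varphi_n}+nx^2\ge\frac{\Var\varphi_n}n\ge\frac2{5n^2},$$
as claimed.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop2}}]
Put $m(u,v)=u-v$, $s_k=\sgn m_k$ and $\delta_k=\sup|m_k-m|$. Since $P\psi_k=P|m_k|+\PP_k(s_km)$,
$$P\psi_k-\PP_k|m_k|-\theta=-r_k-\PP_k(|m|-s_km).$$
By (\ref{rn}), $\E|r_k|=O(1/k)$. Moreover,
$$0\le|m|-s_km\le2\delta_k\,\I(0<|m|\le\delta_k).$$
We have $\E\delta_k^2=O(1/k)$ and $\delta_k\to0$ almost surely. For each $\delta>0$, the upper limit of $\PP_k(0<|m|\le\delta_k)$ is almost surely at most $P(0<|m|\le\delta)$. This sequence therefore tends to zero almost surely and in $L^2$. By Cauchy--Schwarz, $\E\PP_k(|m|-s_km)=o(k^{-1/2})$. Hence
\begin{equation}\label{drift}
\sum_{k<n}\big|P\psi_k-\PP_k|m_k|-\theta\big|=o_p(\sqrt n).
\end{equation}

Fix an outcome for which $\PP_k\to P$ weakly and $\delta_k\to0$. Every subsequence has a further subsequence along which the positive and negative parts of the signed measure $s_k\PP_k$ converge weakly. The sum of the two limits is at most $P$, so their difference is $tP$ with $|t|\le1$. Since $\delta_k\to0$, we can choose $t$ admissible. The limiting measures have continuous marginal distribution functions, so P\'olya's theorem gives $\psi_k\to\psi^t$ uniformly along this subsequence. The variances of $\psi_k$ under $\PP_k$ and under $P$ then both converge to $\Var\psi^t(Z)>0$. As the first subsequence was arbitrary, almost surely
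$$\sup_kw_k<\infty,\qquad w_k^2\{P\psi_k^2-(P\psi_k)^2\}\to1.$$

The variables $w_k\{\psi_k(Z_{k+1})-P\psi_k\}$ are martingale differences bounded by $4w_k\le4\sqrt k$. By the last display, their conditional variances tend to $1$ and the conditional Lindeberg condition holds. The martingale central limit theorem \citep[Corollary 3.1]{hall} shows that their sum over $k<n$, divided by $\sqrt n$, converges weakly to $N(0,1)$. By (\ref{drift}) and the almost sure boundedness of $(w_k)$, this normalized sum equals $-W_n(\check\varphi_n-\varphi_C)/(3\sqrt n)+o_p(1)$.
\end{proof}

\end{document}
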